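# Convex Integer-Ordered Simulation Optimization with Hidden Constraints: Matching Exponents for Every $\ell_p$ Neighborhood

Claude

*Autonomous unpublished manuscript*

We study convex simulation optimization in $d$ integer variables. The simulation runs only at integer points, where it either declares infeasibility or returns a noisy objective value. The target is a feasible solution that is, up to $\varepsilon$, as good as the worst point of the best $\ell_p$ neighborhood of radius $\rho$ anywhere in the feasible region. We assume bounded noise variance, a bounded feasible region, and a starting point whose neighborhood is feasible. No smoothness, Lipschitz condition, or discrete convexity is assumed. For each fixed $p\in[1,\infty]$ and all $\rho\ge C_pd^{1/p}$, we prove that the worst-case number of simulation calls is
$$\exp\Big\{\Theta\Big(\frac d\rho+\frac{d^{1+2/p}}{\rho^2}\Big)\Big\},$$
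up to factors polynomial in the dimension, the noise-to-tolerance ratio, and the logarithms of the problem's scales. The first term is forced by hidden constraints, even with a known linear objective. The second is forced by the objective, even on a known box. The upper bound comes from a randomized continuous relaxation and extends to neighborhoods defined by any norm.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

## 1. INTRODUCTION

In integer-ordered simulation optimization (SO), the variables count things such as servers or buffer spaces, and the model cannot be run at fractional values. Often the constraints are also hidden inside the model, so that a design is found to be infeasible only by submitting it.

Wang, Pasupathy, and Schmeiser [2013] designed R-SPLINE for this setting. It builds a continuous relaxation from integer evaluations and searches that relaxation, with the aim of finding good solutions quickly in high dimension. Its guarantee is convergence to a local minimum, which can be poor even under convexity. For example, every diagonal point of a square is a strict nearest-neighbor local minimum of $2|x_1-x_2|-x_1-x_2$. Moreover, its gradient estimate is undefined whenever an interpolation point is infeasible.

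We ask how much global quality can be extracted from such an oracle by any method, and at what cost. Exact minimization needs exponentially many calls, since every function on $\{0,1\}^d$ has a convex extension. We therefore compete against solutions that remain feasible and good under all integer perturbations of size $\rho$. Table I summarizes the answer.

**Table I. Cost of matching the best $\ell_p$ neighborhood of radius $\rho\ge C_pd^{1/p}$**

| Norm | Order of the exponent | Polynomial cost exactly when |
|---|---|---|
| $1\le p\le2$ | $d^{1+2/p}/\rho^2$ | $\rho=\Omega(d^{1/2+1/p}/\sqrt{\log d})$ |
| $2<p<\infty$ | $d^{1+2/p}/\rho^2$ for $\rho\le d^{2/p}$, and $d/\rho$ beyond | $\rho=\Omega(d/\log d)$ |
| $p=\infty$ | $d/\rho$ | $\rho=\Omega(d/\log d)$ |

*The entries hold under Assumptions 1–3, with all scale parameters polynomial in $d$. See Corollary 6.3.*

### 1.1. Competitors

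R-SPLINE, COMPASS [Hong and Nelson 2006], and ADALINE [Ragavan et al. 2022] have local guarantees. Lim [2012] and Zhang et al. [2023] obtain global guarantees on known domains, the latter at polynomial cost. They need multimodularity or $L^\natural$-convexity, under which a suitable piecewise-linear interpolation is convex. General convex objectives lack this property.

For general convex objectives observed at integer points, Larson et al. [2021] give an exact method that may enumerate the domain in the worst case. Veselov et al. [2020] give a method that is polynomial in fixed dimension. Basu [2023] and Kerger [2026] discuss oracle lower bounds that are exponential in the number of integer variables. Those bounds concern the true optimum and do not identify when the problem becomes tractable.

With continuous variables, membership queries suffice for polynomial-time optimization [Kalai and Vempala 2006]. Belloni et al. [2015] tolerate value errors of order $\varepsilon/d$, and Risteski and Li [2016] show that this is essentially best possible at high accuracy. Rounding to the nearest integer point causes a relative error of order $d^{1/p}/\rho$. That approach therefore suggests $\rho\approx d^{1+1/p}$, which exceeds the true threshold by a power of $d$ for every finite $p$.

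The closest geometric result is that of Kannan and Vempala [1997]. They use randomized rounding to sample the integer points of a given polytope with $m$ facets that contains a ball of radius $\Omega(d\sqrt{\log m})$. Our level sets are unknown, may have any number of facets, and cannot be tested at fractional points.

### 1.2. Contributions

All results concern convex problems satisfying Assumptions 1–3.

(i) We give an algorithm, SAND (Simulated Annealing with Nested Depth tests), for any sufficiently large neighborhood defined by a norm. Its exponent is bounded in terms of the inradius and the Gaussian mean norm of the neighborhood (Theorem 5.4).

(ii) We construct a relaxation from integer evaluations that remains valid next to hidden constraints. It need not be convex, but it interlaces three convex sets of comparable volume (Lemma 4.4).

(iii) We prove two lower bounds for all randomized algorithms, even without noise (Theorem 6.2). Together they match the exponent in (i) for every fixed $p$.

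### 1.3. Organization

Section 2 states the problem, and Section 3 outlines SAND. Section 4 constructs the relaxation. Sections 5 and 6 prove the upper and lower bounds. Section 7 concludes.

### 1.4. Notation and Terminology

We take $d\ge2$. The Euclidean norm is $\|\cdot\|$, with unit ball $B_2$. The standard normal distribution function is $\Phi$. The vectors $G$, $\xi$, and $U$ are independent and are, respectively, standard normal, uniform on $\{-1,1\}^d$, and uniform on $[0,1)^d$. We write $[s]_0^1=\min\{1,\max\{0,s\}\}$. The letter $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$.

We use the following published facts.

**(F1)** For convex sets $K,L$ of positive volume, the function $\alpha\mapsto\Phi^{-1}(\Pr\{G\in(1-\alpha)K+\alpha L\})$ is concave on $[0,1]$ [Ehrhard 1983]. If $\Pr\{G\in K\}\ge1/2$, then $\Pr\{G\in K+sB_2\}\ge\Phi(s)$ for $s\ge0$ [Borell 1975].

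**(F2)** Marginals of log-concave functions are log-concave [Prékopa 1973].

**(F3)** Every seminorm $N$ satisfies $\mathbb EN(\xi)^2\le2(\mathbb EN(\xi))^2$ [Latała and Oleszkiewicz 1994]. By the central limit theorem, the same holds with $G$ in place of $\xi$.

**(F4)** A log-concave density on $\mathbb R$ puts mass at least $1/e$ on each side of its mean. If its variance is one, it is bounded by one [Lovász and Vempala 2007].

**(F5)** If $Y$ has a log-concave density and $\varphi$ is smooth, then $\operatorname{Var}\varphi(Y)\le C\,\mathbb E\|Y\|^2\,\mathbb E\|\nabla\varphi(Y)\|^2$ [Kannan et al. 1995; Bobkov 1999].

We also use the Paley–Zygmund inequality $\Pr\{Y>\mathbb EY/2\}\ge(\mathbb EY)^2/(4\mathbb EY^2)$ for $Y\ge0$. Jensen's inequality gives $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\sqrt{\pi/2}\,G)$ for convex $\varphi$.

## 2. PROBLEM STATEMENT

Let $g$ be defined on a finite set $\mathbb X\subset\mathbb Z^d$, and put $g=\infty$ at all other integer points. Let $f$ be the largest convex function on $\mathbb R^d$ that is at most $g$ on $\mathbb X$. It is polyhedral, with domain $\operatorname{conv}\mathbb X$.

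*Assumption 1.* The problem is convex, meaning that $f=g$ on $\mathbb Z^d$.

This holds whenever a convex function is minimized over the integer points of a bounded convex set.

*Assumption 2.* The oracle accepts only integer points and reports infeasibility without error. At a feasible $z$, a request for $m$ calls returns an estimate $\hat g_m(z)$ with mean squared error at most $\sigma^2/m$. Each request uses fresh randomness.

### 2.1. A Global Benchmark from a Neighborhood

Let $B$ be the unit ball of a norm $\|\cdot\|_B$, and let $N(y)=(y+B)\cap\mathbb Z^d$. Define
$$v=\min_{y\in\mathbb Z^d}\ \max_{z\in N(y)}g(z).$$
An algorithm *succeeds* if it returns a point $z$ with $g(z)\le v+\varepsilon$. Such a point is feasible. Its own neighborhood need not be good.

*Assumption 3.* We have $N(0)\subseteq\mathbb X\subseteq RB_2$ and $0\le g\le H$ on $\mathbb X$. The numbers $R\ge1$, $H\ge\varepsilon>0$, and $\sigma$ are known.

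Let
$$a=\max_{\|x\|\le1}\|x\|_B,\qquad w=\mathbb E\|G\|_B,\qquad u=\max_{\|x\|_\infty\le1}\|x\|_B .$$
We measure the coarseness of the lattice relative to $B$ by
$$\kappa=\min\{a+w^2,\ u\}. \tag{1}$$
Note that $a\le\kappa$, since $a\le u$.

### 2.2. Scope

The benchmark also controls ordinary optimality gaps. Let $B$ be the $\ell_p$ ball of radius $\rho\ge d^{1/p}$. If $g$ is $M$-Lipschitz in $\ell_p$ and some minimizer has a feasible neighborhood, then $v\le\min g+M\rho$.

Without a Lipschitz condition, suppose the neighborhood of radius $\rho_1\ge3\rho$ about the origin is feasible. Then $\operatorname{conv}\mathbb X$ contains the ball of radius $\rho_1/2$. Shrinking that ball toward a minimizer by the factor $3\rho/\rho_1$ and rounding its center gives $v\le\min g+3H\rho/\rho_1$.

Assumption 3 excludes regions too narrow to contain a neighborhood. Our constants are very large, and SAND is meant to establish the exponent rather than to be run as stated.

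## 3. SAND OVERVIEW

Throughout Sections 3–5, rescale so that $H=1$, and suppose $\kappa\le2^{-65}$. Put
$$n=d+1,\qquad \lambda=\frac1{2d}+2^{63}\kappa\le\frac12,\qquad \theta=(1-\lambda)^d,\qquad \varepsilon_0=\frac{\varepsilon}{20d}.$$
Let $r=1/(64w)$ if $\kappa=a+w^2$, and let $r=0$ otherwise. Every estimate $\hat g$ uses $m_0=1+\lceil2^{10}\sigma^2/\varepsilon_0^2\rceil$ calls, so its error exceeds $\varepsilon_0$ with probability at most $2^{-10}$.

For $y\in\mathbb R^d$ and an integer $s\ge1$, define the random integer point
$$Z_s(y)=\lfloor y+U\rfloor+s\xi .$$
Its mean is $y$. For comparison, the interpolation in R-SPLINE is the expectation of $g(\lfloor y+U\rfloor)$ when all coordinates of $U$ are equal. Our argument needs them to be independent.

SAND moves a population of walkers through states $\omega=(x,t)\in\mathbb R^n$, where $t$ is an objective level. A weight $W(\omega)\in[0,1]$, defined in Section 4, records whether integer points near $x$ are reliably feasible with value at most about $t$. Let $\Xi\in[-1,1]^n$ have independent coordinates with density $\cos^2(\pi s/2)$. The remaining parameters are fixed in Section 5.

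**ALGORITHM 1: SAND**

1. Draw $k$ independent walkers uniformly from $B_2\times[3-1/(2dR),\,3]$.
2. For $j=0,\dots,J$:
   - (a) Retire the next $n+1$ walkers $\omega_0,\dots,\omega_n$, and form the matrix $S=[\omega_1-\omega_0,\dots,\omega_n-\omega_0]$.
   - (b) Give each remaining walker $\tau$ steps. In a step from $\omega=(x,t)$, do nothing with probability $1/2$. Otherwise propose $\omega'=(x',t')=\omega+hS\Xi$, and accept it with probability $W(\omega')\min\{1,e^{-\beta_j(t'-t)}\}$, estimating $W$ by Monte Carlo.
3. Let $(x,t)$ be the visited state with the smallest $t$. Simulate ten independent copies of $Z_1(x+rG)$, and return the feasible one with the smallest estimate.

The annealing scheme with learned step shapes follows Kalai and Vempala [2006]. The new ingredient is $W$, which is not log-concave.

## 4. A CONTINUOUS RELAXATION BY NESTED DEPTH TESTS

### 4.1. Measuring Depth from Integer Points

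Let $K$ be closed and convex. For $y\in\operatorname{int}K$, define
$$\|x\|_{y,K}=\inf\{c>0:\ y\pm x/c\in K\},\qquad b(y;K)=\mathbb E\|\xi\|_{y,K}.$$
Put $b(y;K)=\infty$ for all other $y$. A small value of $b$ means that $y$ lies deep in $K$. The first lemma shows that rounding measures $b$ within a constant factor.

**LEMMA 4.1.** *We have $\Pr\{Z_s(y)\notin K\}\le2s\,b(y;K)$. If $s\,b(y;K)\ge4$, then $\Pr\{Z_s(y)\notin K\}\ge2^{-7}$.*

PROOF. The vector $Y=Z_s(y)-y$ has independent centered coordinates bounded by $2s$, and $\mathbb E[Y\mid\xi]=s\xi$. Hence
$$\mathbb E\varphi(s\xi)\le\mathbb E\varphi(Y)\le\mathbb E\varphi(2s\xi)\quad\text{for convex }\varphi. \tag{2}$$
Let $\varphi\ge0$ be sublinear, let $N(x)=\max\{\varphi(x),\varphi(-x)\}$, and suppose $c=\mathbb EN(\xi)>0$. By (2) and (F3), $\mathbb E\varphi(Y)\ge sc/2$ and $\mathbb E\varphi(Y)^2\le8s^2c^2$. Paley–Zygmund gives
$$\Pr\{\varphi(Y)>sc/4\}\ge2^{-7}. \tag{3}$$

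If $y\in\operatorname{int}K$, take $\varphi$ to be the gauge of $K-y$. Then $c=b(y;K)$, and $Z_s(y)\notin K$ exactly when $\varphi(Y)>1$. The two claims follow from (2) with Markov's inequality and from (3).

If $y\notin\operatorname{int}K$, choose $e\ne0$ with $\langle e,x-y\rangle\le0$ for all $x\in K$, and apply (3) to $\varphi=\langle e,\cdot\rangle_+$. □

As a first application, let $y\in B/2$. By (2) and Markov's inequality,
$$\Pr\{Z_1(y)\notin B\}\le4\,\mathbb E\|\xi\|_B\le8\sqrt\kappa<2^{-7}.$$
Lemma 4.1 therefore gives $y\in\operatorname{conv}N(0)$. Write $K_t=\{f\le t\}$, and let $y^*$ attain $v$. It follows that
$$B/2\subseteq\operatorname{conv}\mathbb X,\qquad y^*+B/2\subseteq K_v. \tag{4}$$

### 4.2. The Cost of Insisting on Depth

Deep points can be too rare under the uniform distribution on a level set. We therefore measure them under a Gaussian distribution of scale $r$. The next lemma separates the Gaussian into two parts without any loss of probability.

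**LEMMA 4.2.** *Let $K'$ be a convex body, and let $r,s,\lambda>0$. If $\Pr\{x+\sqrt{r^2+s^2}\,G\in K'\}\ge\Phi(\lambda)$, then*
$$\Pr\{x+rG\in L\}\ge\Phi(\lambda),\quad\text{where } L=\{y:\Pr\{y+sG\in K'\}\ge1/2\}.$$

PROOF. By (F1), $\psi(y)=\Phi^{-1}(\Pr\{y+sG\in K'\})$ is concave. Put
$$F(c)=\Phi^{-1}\big(\Pr\{\psi(x+rG)\ge c\}\big).$$
Applying (F1) to the superlevel sets of $\psi$ shows that $T=\{(c,z):z\le F(c)\}$ is convex in $\mathbb R^2$. Its standard Gaussian measure is
$$\mathbb E\,\Phi(\psi(x+rG))=\Pr\{x+\sqrt{r^2+s^2}\,G\in K'\}\ge\Phi(\lambda).$$
Suppose $F(0)<\lambda$, and choose $z$ with $\max\{F(0),0\}<z<\lambda$. Then $(0,z)\notin T$, so $T$ lies in a half-plane whose boundary passes through $(0,z)$. That half-plane has measure at most $\Phi(z)<\Phi(\lambda)$, a contradiction. Thus $F(0)\ge\lambda$, which is the claim. □

Both terms of $a+w^2$ arise in the following lemma.

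**LEMMA 4.3.** *Let $K,K^-$ be convex bodies with $K^-\supseteq(1-\lambda)K+\lambda(y_0+B/2)$. Suppose $\Pr\{x+rG\in K\}\ge1/2$, and let $x'=(1-\lambda)x+\lambda y_0$. Then*
$$\Pr\{b(x'+rG;K^-)\le2^{-24}\}\ge\tfrac12+\tfrac\lambda4 .$$

PROOF. If $r=0$, then $K^-\supseteq x'+\lambda B/2$. Hence $b(x';K^-)\le2u/\lambda\le2^{-24}$.

Now let $r>0$. Put $s=2^{26}$, $r'=\sqrt{r^2+s^2}$, and $K'=(1-\lambda)K+\lambda(y_0+B/4)$. Since $\lambda\ge2^{63}w^2=s^2/(2r^2)$, we have $r'\le(1+\lambda)r$. Thus $r'=(1-\lambda)r+\lambda r''$ for some $r''\in[r',2r]$. With $\alpha=\lambda r''/r'\ge\lambda$,
$$\frac{K'-x'}{r'}=(1-\alpha)\frac{K-x}{r}+\alpha\frac{B}{4r''}.$$
The first set on the right has Gaussian measure at least $1/2$. The second contains $8wB$, so its measure is at least $7/8>\Phi(1)$. By (F1), $\Pr\{x'+r'G\in K'\}\ge\Phi(\lambda)$. Lemma 4.2 then gives
$$\Pr\{x'+rG\in L\}\ge\Phi(\lambda)\ge\tfrac12+\tfrac\lambda4 .$$

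It remains to show that every $y\in L$ is deep in $K^-$. Since $\lambda\ge8sa$,
$$K^-\supseteq K'+\lambda B/4\supseteq K'+2sB_2 .$$
By (F1), $\Pr\{y+sG\in K^-\}\ge\Phi(2)>15/16$. Thus $y\in\operatorname{int}K^-$ and $\Pr\{\|sG\|_{y,K^-}>1\}<1/8$. Paley–Zygmund and (F3) force $\mathbb E\|sG\|_{y,K^-}\le2$. Hence $b(y;K^-)\le3/s\le2^{-24}$. □

### 4.3. The Weight

Let $q_s(y,t)$ be the probability that $Z_s(y)$ is infeasible or has estimate $\hat g>t$. By Assumption 1,
$$\Pr\{Z_s(y)\notin K_{t+\varepsilon_0}\}-2^{-10}\le q_s(y,t)\le\Pr\{Z_s(y)\notin K_{t-\varepsilon_0}\}+2^{-10}. \tag{5}$$
Let $\chi(q)=[2-2^9q]_0^1$, which equals one for $q\le2^{-9}$ and zero for $q\ge2^{-8}$. Define a strict test and a lenient test,
$$\chi_{\rm in}(y,t)=\chi(q_{2^{13}}(y,t-\varepsilon_0)),\qquad\chi_{\rm out}(y,t)=\chi(q_1(y,t+\varepsilon_0)),$$
and three sets of pairs $(y,t)$,
$$D_0=\{b(y;K_{t-2\varepsilon_0})\le2^{-24}\},\quad D_1=\{b(y;K_t)\le2^{-11}\},\quad D_2=\{y\in K_{t+2\varepsilon_0}\}.$$

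These sets are convex. Indeed, on the convex set $\{(y,t):y\in\operatorname{int}K_t\}$, the function $\max\{c:y\pm c\xi\in K_t\}$ is positive and concave. Its reciprocal is therefore convex, and $b$ is the average of these reciprocals.

Lemma 4.1 and (5) give
$$\mathbf 1_{D_0}\le\chi_{\rm in}\le\mathbf 1_{D_1}\le\chi_{\rm out}\le\mathbf 1_{D_2}.$$
Evaluate these five functions at $(x+rG,t)$ and take expectations. This defines functions of $(x,t)$ satisfying
$$P_0\le P_{\rm in}\le P_1\le P_{\rm out}\le P_2. \tag{6}$$
The functions $P_0,P_1,P_2$ are log-concave by (F2). The other two can be estimated from the oracle.

Let $\mathcal C=\{(x,t):t\le3,\ \|x\|\le1+R(3-t)\}$. For a small $\eta\in(0,1/2]$ fixed in Section 5, set
$$W=\mathbf 1_{\mathcal C}\cdot\max\Big\{\eta\Big[\tfrac8\lambda\big(P_{\rm out}-\tfrac12\big)\Big]_0^1,\ \Big[\tfrac8\lambda\big(P_{\rm in}-\tfrac12\big)-1\Big]_0^1\Big\}.$$
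For the analysis only, put $t_0=v+8d\varepsilon_0<2$ and define the nested convex sets
$$\Omega_i=\big\{(x,t)\in\mathcal C:\ t\ge t_0,\ P_i(x,t)\ge\tfrac12+(2-i)\tfrac\lambda8\big\},\qquad i=0,1,2.$$

**LEMMA 4.4.**

*(i) On $\{t\ge t_0\}$, we have $W=1$ on $\Omega_0$, $W\ge\eta$ on $\Omega_1$, $W\le\eta$ outside $\Omega_1$, and $W=0$ outside $\Omega_2$.*

*(ii) For each $t\in[t_0,3]$, the slice of $\Omega_2$ at level $t$ lies in $RB_2$ and has positive volume. The slice of $\Omega_0$ has at least $\theta$ times that volume.*

*(iii) $B_2\times[2,3]\subseteq\Omega_0$.*

PROOF. Part (i) follows from (6).

For (ii), put $K=K_{t+2\varepsilon_0}$ and $K^-=K_{t-2\varepsilon_0}$. By separation, $P_2(x,t)\ge1/2$ implies $x\in K\subseteq RB_2$.

If $t<2$, take $y_0=y^*$. Since $\lambda(t-v)\ge4\varepsilon_0$, convexity and (4) give the inclusion required by Lemma 4.3. At these levels the slice of $\mathcal C$ contains $RB_2$.

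If $t\ge2$, then $K=K^-=\operatorname{conv}\mathbb X$, and the inclusion holds with $y_0=0$. The slice of $\mathcal C$ is a ball about $y_0$.

In both cases, Lemma 4.3 shows that $x\mapsto(1-\lambda)x+\lambda y_0$ maps the slice of $\Omega_2$ into that of $\Omega_0$. This gives the volume ratio.

Finally, $2a\le1/4$ and $\Pr\{r\|G\|_B>1/4\}\le1/16$. Since $y_0+B/2\subseteq K$, we get $P_2(x,t)\ge1/2$ whenever $\|x-y_0\|\le2$. This gives positive volume. Together with Lemma 4.3 and $\lambda\le1/2$, it also gives (iii). □

Only $\Omega_1$ is known to be well connected for the walk. The lenient test keeps all of it accessible, and the strict test ensures that little probability lies outside it.

## 5. SAND—FINITE-TIME BEHAVIOR

We first analyze an *ideal run*, which uses $W$ exactly and rejects every proposal with $t<t_0$. Let $\mu_\beta$ and $\pi_\beta$ be the probability measures on $\Omega_2$ with densities proportional to $e^{-\beta t}$ and $We^{-\beta t}$. Call their normalizing constants $\bar I(\beta)$ and $I(\beta)$. Lemma 4.4 gives
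$$\mu_\beta(\Omega_0)\ge\theta,\qquad\theta\bar I\le I\le\bar I,\qquad W\,d\mu_\beta\le d\pi_\beta\le\theta^{-1}W\,d\mu_\beta. \tag{7}$$

Put $\Delta(\beta)=\max\{|\beta|,1\}/(2n)$, $\beta_0=-2dR$, and $\beta_{j+1}=\beta_j+\Delta(\beta_j)$. Let $J$ be the first index with $\beta_J\ge(4n/\varepsilon)\log(200/\theta)$. Then $J\le Cn\log(dR/\varepsilon)$. The other parameters are
$$k=(n+1)(J+1)+1,\qquad\delta=\frac1{300k^2},\qquad A=\frac6{\theta^2},\qquad\eta=\frac{\theta\delta^4}{4A^2},$$
$$D=\frac{64An^{5/2}}{\delta^2},\qquad h=\frac{\eta\theta}{3n^{3/2}D},\qquad\Lambda=\frac{Cn^2D^2}{\theta^2\eta^2h^2},\qquad\tau=\Big\lceil\frac{\Lambda A^2}{\delta^4}\Big\rceil,$$
with $C$ large enough for (9) below. These numbers and their reciprocals are bounded by polynomials in $d$, $1/\theta$, and $\log(2R/\varepsilon)$.

Write $\mu_j=\mu_{\beta_j}$ and $\pi_j=\pi_{\beta_j}$. Let $\nu_0$ be the law in Step 1, and let $\nu_j=\pi_{j-1}$ for $j\ge1$. The first lemma shows that each stage gives a warm start for the next.

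**LEMMA 5.1.** *For $0\le j\le J$:*

*(i) both $\int(d\nu_j/d\mu_j)^2d\mu_j$ and $\int(d\nu_j/d\pi_j)^2d\pi_j$ are at most $A$;*

*(ii) the standard deviation of $\beta_jt$ under $\mu_j$ is at most $3n$.*

*Moreover, $\pi_J\{t>t_0+\varepsilon/2\}\le0.01$.*

PROOF. Let $t_*=3$ if $\beta<-1$, and let $t_*=t_0$ otherwise. With $\Delta=\Delta(\beta)$, we claim that
$$\mathbb E_{\mu_\beta}e^{\Delta|t-t_*|}\le2. \tag{8}$$
For $|\beta|\le1$, this follows from $|t-t_*|\le3\le n$. For $|\beta|>1$, shrink $\Omega_2$ by the factor $c=1-1/(2n)$ about one of its points at level $t_*$. The image lies in $\Omega_2$, so
$$\int_{\Omega_2}e^{-|\beta||t-t_*|}\ge c^n\int_{\Omega_2}e^{-c|\beta||t-t_*|}.$$
Since $c^n\ge1/2$, (8) follows.

Inequality (8) gives $\Delta^2\operatorname{Var}(t)\le2$, which proves (ii). With Markov's inequality and (7), it gives the last assertion. It also gives $\bar I(\beta-\Delta)\bar I(\beta+\Delta)\le2\bar I(\beta)^2$. For $j\ge1$ and $\beta=\beta_{j-1}$, each integral in (i) is at most $\bar I(\beta-\Delta)\bar I(\beta+\Delta)/I(\beta)^2\le2/\theta^2$.

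For $j=0$, the definition of $\mathcal C$ gives
$$\int_{\Omega_2}e^{-2dR(3-t)}\le\operatorname{vol}(B_2)\int_0^\infty(1+Rs)^de^{-2dRs}\,ds\le\frac{\operatorname{vol}(B_2)}{dR}.$$
By Lemma 4.4(iii), $W=1$ on the support of $\nu_0$. Both density ratios are therefore at most $2e<A$. □

Step 2 is unaffected by affine changes of coordinates. In the next two lemmas we fix $j$ and use coordinates in which $\mu_j$ has mean zero and identity covariance. Call $S$ *good* if $\|S\|\le D$ and $\|S^{-1}\|\le D$ in these coordinates.

**LEMMA 5.2.** *If $\omega_0,\dots,\omega_n$ are independent with law $\nu_j$, then $S$ is good with probability at least $1-\delta$.*

PROOF. By Lemma 5.1 and Cauchy–Schwarz, $\nu_j(E)\le\sqrt{A\mu_j(E)}$ for every event $E$. Put $D'=D/(2\sqrt n)=32An^2/\delta^2$. We have $\mu_j\{\|\omega\|>D'\}\le n/D'^2$. By (F2) and (F4), a slab of half-width $1/D'$ has $\mu_j$-measure at most $2/D'$.

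Hence, outside an event of probability at most
$$(n+1)\big(\sqrt{An}/D'+\sqrt{2A/D'}\big)\le\delta,$$
every $\omega_i$ has norm at most $D'$ and lies at distance at least $1/D'$ from the affine hull of the others. The columns of $S$ then have norm at most $2D'$. The row norms of $S^{-1}$ are reciprocals of those distances, so they are at most $D'$. □

The mixing proof uses a weak Poincaré inequality, in the sense of Röckner and Wang [2001].

**LEMMA 5.3.** *If $S$ is good, then $\tau$ ideal steps started from $\nu_j$ produce a law within total variation distance $2\delta$ of $\pi_j$.*

PROOF. Drop the index $j$. The proposal is symmetric, and so is $W(\omega)W(\omega')\min\{e^{-\beta t},e^{-\beta t'}\}$. The transition operator $T$ is therefore reversible for $\pi$. Its spectrum lies in $[0,1]$ because it holds with probability at least $1/2$. Write $\mathcal E(\varphi)=\langle\varphi,\varphi-T\varphi\rangle_\pi$.

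*A convex core.* Let $c$ be the mean of $\mu$ conditioned on $\Omega_1$. This conditional law is log-concave, and its one-dimensional marginal densities are at most $1/\theta$. By (F4), $\Omega_1$ contains the open ball of radius $\theta/e$ about $c$. Put
$$\Omega'=c+(1-\eta/n)(\Omega_1-c).$$
A proposed step has length at most $hD\sqrt n=\eta\theta/(3n)$. So every proposal from $\Omega'$ lies in $\Omega_1$. By Lemma 5.1(ii), it changes $\beta t$ by at most one.

A change of variables and Jensen's inequality give
$$\mu(\Omega')\ge(1-\eta/n)^n\mu(\Omega_1)\ge(1-\eta)\mu(\Omega_1)\ge\theta/2.$$
Together with (7) and Lemma 4.4(i), this yields $\pi(\Omega_2\setminus\Omega')\le2\eta/\theta$. Let $\mu'$ be $\mu$ conditioned on $\Omega'$. It is log-concave, and $\mathbb E_{\mu'}\|\omega\|^2\le2n/\theta$.

*A variance bound.* Let $0\le\varphi\le M$ be measurable on $\mathbb R^n$, and put
$$\bar\varphi(\omega)=\mathbb E\varphi(\omega+hS\Xi),\qquad\Gamma(\omega)=\mathbb E\big(\varphi(\omega+hS\Xi)-\varphi(\omega)\big)^2 .$$
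Then $(\bar\varphi-\varphi)^2\le\Gamma$. The gradient of the log-density of $\Xi$ has mean zero and mean squared norm below $10n$. Differentiating the density and applying Cauchy–Schwarz therefore gives $\|\nabla\bar\varphi\|^2\le10n(D/h)^2\Gamma$. By (F5),
$$\operatorname{Var}_{\mu'}\varphi\le2\operatorname{Var}_{\mu'}\bar\varphi+2\mathbb E_{\mu'}\Gamma\le\frac{Cn^2D^2}{\theta h^2}\,\mathbb E_{\mu'}\Gamma .$$
For a proposal from $\Omega'$, we have $W\ge\eta$ at both ends. Hence
$$\mathcal E(\varphi)\ge\frac{\eta^2}{4e}\,\mu(\Omega')\,\mathbb E_{\mu'}\Gamma.$$
Splitting $\int(\varphi-\mathbb E_{\mu'}\varphi)^2d\pi$ over $\Omega'$ and its complement now gives
$$\operatorname{Var}_\pi\varphi\le\frac{\mu(\Omega')}\theta\operatorname{Var}_{\mu'}\varphi+\frac{2\eta}\theta M^2\le\Lambda\,\mathcal E(\varphi)+\frac{2\eta}\theta M^2. \tag{9}$$

*Mixing.* Take $M=A/\delta$ and $\varphi=\min\{d\nu/d\pi,M\}$. By Lemma 5.1(i), the truncation removes mass at most $A/M=\delta$. The spectral theorem gives $\mathcal E(T^\tau\varphi)\le M^2/(2\tau)$. Applying (9) to $T^\tau\varphi$ gives $\operatorname{Var}_\pi(T^\tau\varphi)\le\delta^2$. Therefore $\|T^\tau(d\nu/d\pi)-1\|_{L^1(\pi)}\le3\delta$. □

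**THEOREM 5.4.** *Suppose Assumptions 1–3 hold for a neighborhood defined by any norm, and that its coarseness (1) satisfies $\kappa\le2^{-65}$. Then SAND succeeds with probability at least $0.9$, using at most*
$$e^{Cd\kappa}\Big(d\log\frac{2RH}\varepsilon\Big)^{C}\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)$$
*oracle calls.*

PROOF. Consider first the ideal run. If the walkers enter stage $j$ independently with law $\nu_j$, then $S$ is independent of the walkers that remain. By Lemmas 5.2 and 5.3, their joint law after the stage is within $(2k+1)\delta$ of a product of copies of $\pi_j$. These errors add over stages. The last walker therefore ends within $(J+1)(2k+1)\delta\le0.01$ of $\pi_J$. By Lemma 5.1, it has $t\le t_0+\varepsilon/2$ with probability at least $0.98$.

Next allow proposals with $t<t_0$. With the same random numbers, this run agrees with the ideal run until it accepts such a proposal. So, with probability at least $0.98$, the state $(x,t)$ chosen in Step 3 has $t\le t_0+\varepsilon/2$.

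That state has $W>0$, and hence $P_{\rm out}(x,t)>1/2$ by (6). Thus $\chi_{\rm out}(x+rG,t)>0$ with probability above $1/2$. Given this event, (5) shows that $Z_1(x+rG)\in K_{t+2\varepsilon_0}$ with probability at least $0.99$. Except with probability $0.51^{10}+10\cdot2^{-10}<0.02$, Step 3 then returns a point with
$$g\le t+4\varepsilon_0\le v+(8d+4)\varepsilon_0+\varepsilon/2\le v+\varepsilon .$$

It remains to estimate $W$. Use $m$ draws of $G$, and for each draw use $m$ trials of each of the two tests. Since $\chi$ and $[\cdot]_0^1$ are Lipschitz, the plug-in estimate satisfies $\mathbb E|\hat W-W|\le C/(\lambda\sqrt m)$. There are at most $T_0=k(J+1)\tau$ acceptance decisions. With $m=\lceil C(T_0/\lambda)^2\rceil$, they can all be coupled to the exact decisions except with probability $0.01$.

The total failure probability is below $0.1$. The number of calls is at most $(2m^2T_0+10)m_0$. Since $1/\lambda\le2d$ and $1/\theta\le e^{2\lambda d}\le e^{1+Cd\kappa}$, the bound follows. □

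## 6. LOWER BOUNDS

In this section $B$ is the $\ell_p$ ball of radius $\rho$, and the oracle is noiseless. Both constructions hide a uniformly random sign vector $\zeta$. Hiding a direction by concentration of measure is a standard device; see Risteski and Li [2016] for its use with inexact values. Here every answer is exact, and integrality does the concealing.

**LEMMA 6.1.** *Let $g_0$ be a fixed problem and $g_\zeta$ a random one, both equal to $\infty$ at their infeasible points. Suppose $\Pr\{g_\zeta(z)\ne g_0(z)\}\le\alpha$ for every $z\in\mathbb Z^d$, and the benchmark of $g_\zeta$ always satisfies $v+\varepsilon<\min g_0$. Then any algorithm making at most $Q$ calls has success probability at most $(Q+1)\alpha$ on some $g_\zeta$.*

PROOF. Fix the algorithm's random numbers and run it on $g_0$. Its queries and output form at most $Q+1$ points that do not depend on $\zeta$. If $g_\zeta=g_0$ at all of them, the run on $g_\zeta$ is identical and fails. Take a union bound and average. □

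**THEOREM 6.2.** *Let $1\le p\le\infty$ and $\rho\ge d^{1/p}$. There are two families of problems satisfying Assumptions 1–3, with $\sigma=0$ and $R=H=Cd\rho^3$, for which the following hold. Here $Q$ is the call budget of any algorithm that succeeds with probability at least $1/2$ throughout the family.*

*(i) In the first family, the objective is a known linear function. For $\varepsilon<\rho$,*
$$Q+1\ge\tfrac14\exp\{d/(240\rho)\}.$$

*(ii) In the second family, the feasible region is a known box. For $\varepsilon\le1$,*
$$Q+1\ge\tfrac12\exp\{d^{1+2/p}/(2592\rho^2)\}.$$

PROOF. We omit an additive constant, independent of $\zeta$, that makes each objective nonnegative.

(i) Write $z=(z_1,y)$ with $y\in\mathbb Z^{d-1}$, and take the objective $-z_1$. Put
$$m=\lceil\rho\rceil,\qquad\gamma=\lceil\sqrt{3m}\rceil,\qquad L=2\gamma m\sqrt{d-1},\qquad e=\zeta/\sqrt{d-1},$$
where $\zeta\in\{-1,1\}^{d-1}$. The feasible points are the integer points of the convex set
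$$y\in\operatorname{conv}\big(LB_2\cup(\gamma Le+\tfrac L2B_2)\big),\qquad -m\le z_1\le m+\tfrac12+\frac{\gamma\langle e,y\rangle}L. \tag{10}$$
The reference problem $g_0$ has the constraints $\|y\|\le L$ and $|z_1|\le m$, so $\min g_0=-m$.

A change of at most $m$ in each coordinate moves $y$ by at most $L/(2\gamma)$, and it moves the upper limit in (10) by at most $1/2$. Hence the cube of radius $m$ about the origin is feasible. Since $\gamma^2\ge3m$, so is the cube of radius $m$ about the integer point $(3m,\gamma Le)=(3m,2\gamma^2m\zeta)$. These cubes contain the corresponding $\ell_p$ neighborhoods, so $v\le-2m$. All feasible points have norm $O(\rho^2\sqrt d)$.

Now fix $z$, and suppose $y=0$ or $|\langle e,y\rangle|<\|y\|/(2\gamma)$. For $y\neq0$, the convex hull in (10) has support value $L$ in the direction $y/\|y\|$. So it contains $y$ exactly when $\|y\|\le L$. In that case the upper limit in (10) lies strictly between $m$ and $m+1$. Because $z_1$ is an integer, $g_\zeta(z)=g_0(z)$.

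By Hoeffding's inequality and $\gamma^2\le15\rho$, the supposition fails with probability at most
$$2e^{-(d-1)/(8\gamma^2)}\le2e^{-d/(240\rho)}.$$
Apply Lemma 6.1.

(ii) Let $m=\lceil8\rho d^{-1/p}\rceil\le9\rho d^{-1/p}$ and $\mathbb X=\{z\in\mathbb Z^d:\|z\|_\infty\le m^2+\rho\}$. Let $\psi(s)=s^2/2$ for $|s|\le m$, and $\psi(s)=m|s|-m^2/2$ otherwise. On $\mathbb X$, put $g_0(z)=\sum_i\psi(z_i)\ge0$.

For $\zeta\in\{-1,1\}^d$ and $z\in\mathbb X$, define the affine function
$$\ell_z(x)=g_0(z)+\sum_i\Big(\psi'(z_i)-\tfrac12\zeta_i\mathbf 1\{|z_i|<m\}\Big)(x_i-z_i).$$
Each slope lies between the backward and forward unit differences of $\psi$ at $z_i$. Hence $\ell_z\le g_0$ on $\mathbb X$, with equality at $z$, and all slopes lie in $[-m,m]$.

The contribution of coordinate $i$ to $\ell_z(m^2\zeta)$ is
$$\begin{cases}-\tfrac12m^2+m^3\zeta_i\operatorname{sign}(z_i),&|z_i|\ge m,\\[2pt]-\tfrac12m^2-\tfrac12z_i^2+(m^2+\tfrac12)\zeta_iz_i,&|z_i|<m.\end{cases}$$
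These terms are independent, have means at most $-m^2/2$, and differ from their means by at most $m^3$. Call $z$ *typical* if $\ell_z(m^2\zeta)\le-m^2d/4$. By Hoeffding's inequality, a fixed $z$ is typical except with probability $e^{-d/(32m^2)}$. The origin is always typical.

Let $g_\zeta$ be the restriction to $\mathbb X$ of the maximum of $\ell_z$ over typical $z$. This is a convex problem that agrees with $g_0$ at every typical point. Also $|g_\zeta(z)|\le m\|z\|_1=O(d\rho^3)$. On $N(m^2\zeta)$, Hölder's inequality gives
$$g_\zeta\le-m^2d/4+m\,d^{1-1/p}\rho\le-m^2d/8<-1.$$
Apply Lemma 6.1. □

**COROLLARY 6.3.** *Fix $p\in[1,\infty]$, let $\rho\ge C_pd^{1/p}$, and put $E=d/\rho+d^{1+2/p}/\rho^2$. Let $Q^*$ be the least call budget that gives success probability $0.9$ on all problems satisfying Assumptions 1–3. If $R$ and $H/\varepsilon$ are at least $Cd\rho^3$, then*
$$\tfrac14e^{E/6000}-1\ \le\ Q^*\ \le\ e^{C_pE}\Big(d\log\frac{2RH}\varepsilon\Big)^C\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big).$$
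*If also $R$, $H/\varepsilon$, and $\sigma/\varepsilon$ are polynomial in $d$, then $Q^*$ is polynomial in $d$ if and only if $E=O(\log d)$.*

PROOF. For the lower bound, rescale the objective and use the larger exponent in Theorem 6.2.

For the upper bound, we estimate $\kappa$. If $p=\infty$, then $\kappa\le u=1/\rho$. If $p<\infty$, then $w\le C_pd^{1/p}/\rho$. For $p\ge2$ we have $a=1/\rho$. For $p<2$ we have
$$da=d^{1/2+1/p}/\rho\le1+d^{1+2/p}/\rho^2.$$
In every case $d\kappa\le1+C_pE$, and $\kappa\le2^{-65}$ once the constant in the hypothesis on $\rho$ is large enough. Apply Theorem 5.4. □

## 7. SUMMARY AND CONCLUDING REMARKS

For convex integer-ordered SO with a feasible starting neighborhood, we have determined the exponent of the cost of matching the best $\ell_p$ neighborhood of radius $\rho\ge C_pd^{1/p}$, up to a factor depending on $p$. Continuous search on a relaxation built from integer evaluations, the idea behind R-SPLINE, attains this exponent when the relaxation is chosen suitably. We close with three remarks.

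(i) The indistinguishability argument in Theorem 6.2(i) uses the integrality of $z_1$ alone. One integer variable therefore causes the full cost $e^{\Omega(d/\rho)}$, even if the other $d-1$ variables can be queried at fractional values.

(ii) Hidden constraints make a superpolynomial difference. Suppose instead that all integer points can be evaluated, that $g$ has a convex extension $f$ that is 1-Lipschitz in $\ell_\infty$, and that $g$ has a minimizer in $RB_2$. Put $f_s(x)=\mathbb Ef(x+sG)$ and $F(x)=\mathbb Eg(\lfloor x+\sqrt d\,G+U\rfloor)$. The comparison used in (2) gives
$$f_{\sqrt d}\le F\le f_{\sqrt{d+2}}\le f_{\sqrt d}+C\sqrt{(\log d)/d}.$$
The method of Belloni et al. [2015, Corollary 1 and Section 6], applied to $F$ and followed by rounding, then attains expected optimality gap $O(\sqrt{d\log d})$ at polynomial cost. With hidden constraints, Theorem 6.2(i) at $\rho=d^{3/4}$ shows that even coming within $d^{3/4}/2$ of $v$ takes $\exp\{\Omega(d^{1/4})\}$ calls, for a 1-Lipschitz linear objective.

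(iii) Theorem 5.4 covers neighborhoods of every norm, but we prove that its exponent is sharp only for $\ell_p$ balls. The sharp exponent for general norms remains open, as do the best polynomial factor and a version of SAND with practical constants.
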